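# A Multilevel Proximal Algorithm with an Optimal Number of Fine Level Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel proximal algorithms use coarse spaces to minimize the sum of a smooth convex function $f$ and a non-smooth convex function $g$. For a general $g$, their known convergence rates are those of single level methods. We show that a coarse space gives a provably better rate for every convex $g$. Suppose that the objective is $\mu$-strongly convex, that $f$ has curvature at most $L$, and that its curvature orthogonal to a coarse space of dimension $H$ is at most $\delta$. Our algorithm contracts the duality gap by $3/4$ using $O(1+\sqrt{\delta/\mu}+H\log(L/\delta))$ gradients and Euclidean proximal steps. More generally, we determine the cost of a contraction under any matrix bound on the curvature. The upper and lower bounds agree up to an absolute constant, apart from a term involving the ratio of the two largest eigenvalues. If the eigenvalues decay like $j^{-\alpha}$ and the problem is only convex, the error after $k$ evaluations is $O(k^{-2-\alpha})$, which is optimal.

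**Keywords** Composite convex optimization · Multilevel methods · Oracle complexity · Inscribed ellipsoids

## 1 Introduction

In many composite models the smooth term has large curvature in relatively few directions. Image restoration is a typical example: a blur preserves low frequencies and damps high ones, so the directions of large curvature can be represented on a coarse grid. ISTA and FISTA [4] nevertheless take a step size dictated by the largest curvature $L$. It is natural to ask how many fine level iterations a coarse space can save.

Parpas, Luong, Rueckert and Rustem [20] introduced the multilevel algorithm MISTA for such models; see also [19]. Their main result, Theorem 3 of [20], states that a coarse correction is a contraction, from which they deduce linear convergence. It does not establish a saving over ISTA. It also requires a growth condition that is missing from its statement, as we explain in Section 4. The authors leave acceleration open.

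Accelerated multilevel methods have since been found. MAGMA [12] and IML FISTA [16] converge at the rate $O(1/k^2)$. MGProx [2] has the rates $O(1/k)$ and $(1-\mu/L)^k$, and an $O(1/k^2)$ variant. The recent primal-dual multigrid method of [10] has the rate $O(1/k)$. These are all rates of the underlying single level methods.

Better bounds are known in other settings. Gradient sliding [13,15] saves evaluations of an expensive gradient, but its inner iteration count, and hence the number of proximal steps it would need, is still governed by $L$. Nesting an accelerated method inside a cutting plane method [8] costs the *product* $H\sqrt{\delta/\mu}$, up to logarithms. A proximal step in a metric with a rank $H$ correction requires an inner problem in $H$ variables, whose residual calls the Euclidean proximal operator [5]. Multigrid theory for obstacle problems [9] uses ellipticity of $f$ and separability of $g$. An *additive* dependence on the number of large eigenvalues is classical for conjugate gradients [3], and [17] obtains spectrum dependent bounds for smooth problems.

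We prove an additive bound for arbitrary convex $f$ and $g$. Suppose the curvature of $f$ is bounded by a known matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Put $\log_+t=\log\max\{t,1\}$ and

$$T(B,\mu)=\min_{\delta\ge\mu}\Big\{\sqrt{\delta/\mu}+\sum_{j=1}^n\log_+(\lambda_j/\delta)\Big\}.\tag{1}$$

Our main result, Theorem 3, shows that $O(T(B,\mu))$ gradients and Euclidean proximal steps contract the duality gap by $3/4$. The choice $\delta=\max\{\lambda_1,\mu\}$ recovers the accelerated single level bound. Theorem 4 gives a matching lower bound for deterministic methods whenever $\lambda_1=O(\lambda_2)$. No compatibility between $g$ and the coarse spaces is assumed. To our knowledge, this is the first bound of this additive form for a general convex $g$ accessed through its Euclidean proximal operator.

Several ingredients come from earlier work. The coarse problem is a regularized form of the method of inscribed ellipsoids [22], and Lemma 2 adapts the volume argument behind that method. The regularization is a Gaussian relative entropy, as in confidence-weighted learning [6]. A different combination of ellipsoid and dimension-free methods appears in [21]. The alternative between a cut and an averaging step follows accelerated level methods [14], and localizing both a point and a multiplier is the idea of projective splitting [7]. The main new step is Lemma 5. It shows that one additional proximal step either yields a cut or guarantees that the accelerated averaging can continue without a restart.

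The results concern the number of fine level evaluations. The coarse problems are assumed to be solved exactly, and the absolute constants are very large. We make no claim about practical running time.

**Outline** Section 2 gives the assumptions. Section 3 constructs the coarse problems and the algorithm. Section 4 proves the upper and lower bounds. Section 5 applies them to hierarchies of spaces and to image restoration.

## 2 Composite Convex Optimization and Duality Gaps

### 2.1 Notation and Problem Description

The fine model is

$$F_\star=\min_{x\in\mathbb R^n}\{F(x)=f(x)+g(x)\},$$

with a nonempty solution set $X_\star$. The function $g$ is proper, closed and convex, and includes any constraints. The function $f$ is convex and differentiable. We write $\|v\|_B^2=\langle v,Bv\rangle$ and assume that, for a known $B\succeq0$,

$$f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\tfrac12\|v\|_B^2\qquad\text{for all }x,v.\tag{2}$$

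We use $L>0$ for a Lipschitz constant of $\nabla f$. Thus (2) always holds with $B=LI$.

A *fine evaluation* is the evaluation at one point of $f$, $\nabla f$, $g$, or

$$\operatorname{prox}_{\tau g}(v)=\arg\min_p\ \tau g(p)+\tfrac12\|p-v\|^2\qquad(\tau>0).$$

In the strongly convex case we take $g$ to be $\mu$-strongly convex. If $f$ is $\mu$-strongly convex instead, we move $\frac\mu2\|\cdot\|^2$ from $f$ to $g$. This preserves (2), and a proximal step for the new $g$ costs one for the old.

### 2.2 Certificates and ISTA

Let $g$ be $\mu$-strongly convex. A *certificate* is a triple $(\bar x,\ell,q)$ in which $\bar x\in\operatorname{dom}g$, the function $\ell\le f$ is affine, and $q\le g$ is quadratic with Hessian $\mu I$. Its *gap* is $F(\bar x)-\min(\ell+q)$. The minimizer $x_\star$ satisfies

$$\tfrac\mu2\|\bar x-x_\star\|^2\le F(\bar x)-F_\star\le\text{gap}.\tag{3}$$

One ISTA step $p=\operatorname{prox}_{g/L}(x_0-\nabla f(x_0)/L)$ produces a certificate. Let $\ell$ be the linearization of $f$ at $x_0$. Since $v=L(x_0-p)-\nabla f(x_0)\in\partial g(p)$, we may take $q=g(p)+\langle v,\cdot-p\rangle+\frac\mu2\|\cdot-p\|^2$. The gap of $(p,\ell,q)$ is at most

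$$\tfrac12(L+L^2/\mu)\|p-x_0\|^2\le2(L+L^2/\mu)\|x_0-x_\star\|^2,\tag{4}$$

because the ISTA map is nonexpansive and fixes $x_\star$.

## 3 The Multilevel Proximal Algorithm

The algorithm has three components: a metric built from the coarse spaces, two coarse problems that propose a point and a multiplier, and a fine level step that tests the proposal.

### 3.1 Information transfer between levels

We say that $f$ has *curvature at most $L'$ along* a subspace if the left side of (2) is at most $\frac{L'}2\|v\|^2$ for all $x$ and all $v$ in that subspace.

**Lemma 1** *Let $Q_0,\dots,Q_r$ be orthogonal projections with sum $I$. Suppose $f$ has curvature at most $L_i$ along the range of $Q_i$. If $\omega_i>0$ and $\sum_i\omega_i\le1$, then (2) holds with $B=\sum_i(L_i/\omega_i)Q_i$.*

*Proof* The left side $D(v)$ of (2) is convex in $v$, and $D(0)=0$. Hence $D(v)\le\sum_i\omega_iD(Q_iv/\omega_i)\le\frac12\|v\|_B^2$. □

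For example, let $P$ project onto the range of a prolongation operator of rank $H$. If $f$ has curvature at most $\delta$ along the kernel of $P$, we can take $B=2LP+2\delta(I-P)$.

Given $B$, choose $\delta$ attaining (1). Let $M$ have the same eigenvectors as $B$ and the eigenvalues $\max\{1,\lambda_j/\delta\}$, and put $N=\sqrt{\delta/\mu}\ge1$. Then

$$M\succeq I,\qquad B\preceq\delta M,\qquad N+\log\det M=T(B,\mu).$$

We abbreviate $\|\cdot\|_{M^{-1}}$ to $\|\cdot\|_*$. Note that $\|v\|_*\le\|v\|$.

### 3.2 Coarse model construction

For $\Sigma\succ0$ let $E(c,\Sigma)=\{c+\Sigma^{1/2}v:\|v\|\le1\}$. Its *core* is the concentric ellipsoid $E(c,\Sigma/4)$. The maximum of $\langle a,\cdot\rangle$ on $E(c,\Sigma)$ is $\langle a,c\rangle+\|a\|_\Sigma$.

Let $C$ be a polyhedron with nonempty interior, let $W\succ0$, and let $\theta$ be affine. The *coarse problem* $(C,W,\theta)$ is to minimize

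$$\varphi(c,\Sigma)=\theta(c)+\tfrac12\|c\|_{W^{-1}}^2+\tfrac12\big[\operatorname{tr}(W^{-1}\Sigma)-\log\det(W^{-1}\Sigma)-n\big]\tag{5}$$

subject to $E(c,\Sigma)\subset C$. A minimizer exists because $\varphi$ has compact sublevel sets.

**Lemma 2** *Let $(c,\Sigma)$ be a minimizer, with value $\Phi$. Then $\Sigma\preceq W$. Let $(c',\Sigma')$ be feasible with value $\Phi+\gamma$, and put $d=\|c'-c\|_{\Sigma^{-1}}$. Then*

$$d\le\max\{3\sqrt\gamma,\,30\gamma\}.\tag{6}$$

*If $\gamma\le1/100$, then $E(c',\Sigma')$ contains the core of $E(c,\Sigma)$.*

*Proof* Change coordinates affinely so that the optimal ellipsoid is $E(0,I)$. The objective at $E(a,K)$ becomes

$$\psi(a)+\tfrac12\operatorname{tr}(QK)-\tfrac12\log\det K,$$

where $Q=\Sigma^{1/2}W^{-1}\Sigma^{1/2}$ and $\psi$ is quadratic with Hessian $Q$. For a unit vector $v$ and small $t\ge0$, the ellipsoid $E(0,I-tvv^\top)$ is feasible. Differentiating at $t=0$ gives $\langle v,Qv\rangle\le1$. Hence $\Sigma\preceq W$.

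Write the second ellipsoid as $E(a,S^2)$ with $S\succ0$, so that $d=\|a\|$. For $t\in[0,1]$ the ellipsoid

$$E_t=E\big(ta,((1-t)I+tS)^2\big)$$

is feasible by convexity of $C$. Each of the three terms of the objective is convex in $t$. Since the value of $E_{1/2}$ is at least $\Phi$,

$$\log\det\tfrac{I+S}2-\tfrac12\log\det S\le\gamma/2 .$$

Every eigenvalue $s$ of $S$ makes a nonnegative contribution to the left side. Therefore

$$(1+s)^2/(4s)\le e^\gamma.\tag{7}$$

The ellipsoid $E(a/2,\,S+aa^\top/4)$ is also feasible. Indeed, if $\langle v,\cdot\rangle\le b$ on $C$, then $b\ge\|v\|$ and $b-\langle v,a\rangle\ge\|Sv\|$. Thus $b-\langle v,a\rangle/2\ge0$ and

$$\big(b-\tfrac12\langle v,a\rangle\big)^2=b\,(b-\langle v,a\rangle)+\tfrac14\langle v,a\rangle^2\ge\langle v,Sv\rangle+\tfrac14\langle v,a\rangle^2 .$$

Compare its value, term by term, with the average $\Phi+\gamma/2$ of the values of $E_0$ and $E_1$. The term $\psi$ is smaller by $\langle a,Qa\rangle/8$. The trace term is larger by at most the same amount, since $2S\preceq I+S^2$. The determinant term is smaller by $\frac12\log(1+\langle a,S^{-1}a\rangle/4)$. Optimality of $\Phi$ gives

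$$\langle a,S^{-1}a\rangle\le4(e^\gamma-1).\tag{8}$$

Suppose $\gamma\le1/100$. Then (7) gives $\frac45I\preceq S\preceq\frac54I$, and (8) gives $d^2\le5(e^\gamma-1)\le9\gamma$. In particular $d\le3/10$, so $E(a,S^2)$ contains the ball of radius $1/2$ about the origin.

If $\gamma>1/100$, apply this bound to $E_t$ with $t=1/(100\gamma)$, whose value is at most $\Phi+1/100$. We obtain $td\le3/10$, that is, $d\le30\gamma$. □

By (7) and (8) with $\gamma=0$, the minimizer is unique. The algorithm changes a coarse problem in one of two ways. From now on $\eta=10^{-5}$.

**Lemma 3** *Let $(c,\Sigma)$ solve $(C,W,\theta)$, with value $\Phi$. Make one of the following changes.*

*(a) Intersect $C$ with a half-space that does not contain the core of $E(c,\Sigma)$, leaving a nonempty interior.*

*(b) Add to $\theta$ an affine function $\kappa$ with $\kappa(c)=\eta$ and $\|\nabla\kappa\|_\Sigma\le54\eta$.*

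*Then the new value $\Phi'$ and center $c'$ satisfy*

$$\Phi'-\Phi\ge\eta/2,\qquad\|c'-c\|_{W^{-1}}\le1000\,(\Phi'-\Phi).$$

*Proof* Let $\Phi+\gamma$ be the value of the old objective at the new minimizer, and define $d$ as in Lemma 2. Since $\Sigma\preceq W$, we have $\|c'-c\|_{W^{-1}}\le d$.

In case (a), Lemma 2 gives $\Phi'-\Phi=\gamma>1/100$ and $d\le30\gamma$.

In case (b), $\Phi+\gamma+\kappa(c')=\Phi'\le\Phi+\eta$ and $\kappa(c')\ge\eta-54\eta d$. Hence $\gamma\le54\eta d$. If $d>0$, then $30\gamma<d$, so (6) gives $d^2\le9\gamma$. In all cases $d\le486\eta$. It follows that $\Phi'-\Phi\ge\eta-54\cdot486\,\eta^2\ge\eta/2$ and $d\le972(\Phi'-\Phi)$. □

### 3.3 Algorithm Description

One *cycle* maps a certificate $(\bar x,\ell,q)$ with gap $\Delta_0>0$ to a new certificate. We first normalize the problem. Set $\Delta=8000$ and $a=\Delta/\Delta_0$, and define $b>0$ by $ab^2=1/\sqrt{\delta\mu}$. Replace $f$ and $g$ by

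$$x\mapsto a\,(f-\ell)(\bar x+bx),\qquad x\mapsto a\,\big(g+\ell-\min(\ell+q)\big)(\bar x+bx).$$

Fine evaluations and certificates of the two problems correspond, with gaps multiplied by $a$. In the normalized problem, (2) holds with the matrix $NM$, the function $g$ is $(1/N)$-strongly convex, and

$$f\ge0,\qquad g\ge q_0:=\tfrac1{2N}\|\cdot-u_0\|^2,\qquad f(0)+g(0)=\Delta\tag{9}$$

for a known $u_0$. In particular $\|u_0\|^2\le2N\Delta$.

The cycle keeps a polyhedron $U$ that localizes a good point and a polyhedron $S$ that localizes a good multiplier. The multiplier reconciles the Euclidean step for $g$ with a step for $f$ in the metric $M$.

**Algorithm 1 (one cycle)**

Start with $U=S=\mathbb R^n$, $\theta=0$, $x=0$ and $A=N$. Keep lists $\mathcal L=\{0\}$ of minorants of $f$, $\mathcal Q=\{q_0\}$ of minorants of $g$, and $\mathcal P=\{0\}$ of points. Repeat the following *round*.

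1. *Coarse problems.* Let $z$ be the center and $\Phi$ the value of $(U,I,0)$. Let $(w,\Sigma)$ be the solution and $\Psi$ the value of $(S,M,\theta)$.

2. *Fine evaluations.* Let $\ell_f$ be the linearization of $f$ at $y=(Ax+z)/(A+1)$, and let $G=\nabla f(y)$. Put $w_1=w$ and $w_2=w+\Sigma z/(2\|z\|_\Sigma)$, with $w_2=w$ if $z=0$. For $i=1,2$ compute
$$p_i=\operatorname{prox}_g(z+w_i),\qquad v_i=z+w_i-p_i,\qquad\ell_i=g(p_i)+\langle v_i,\cdot-p_i\rangle .$$
Add $\ell_f$ to $\mathcal L$, the functions $\ell_i+\frac1{2N}\|\cdot-p_i\|^2$ to $\mathcal Q$, and the points $p_i$ to $\mathcal P$.

3. *Stopping tests.*

   (a) If $\min_u[\max_{\ell\in\mathcal L}\ell(u)+\max_{q\in\mathcal Q}q(u)]\ge\Delta/4$, return $(0,\bar\ell,\bar q)$. Here $\bar\ell,\bar q$ are convex combinations from $\mathcal L,\mathcal Q$ with $\min(\bar\ell+\bar q)\ge\Delta/4$.

   (b) Over probability vectors $(a_\xi)_{\xi\in\{0,x\}}$ and $(b_p)_{p\in\mathcal P}$, minimize
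$$\sum_\xi a_\xi f(\xi)+\sum_pb_pg(p)+\sqrt{2N\Delta}\,\Big\|\sum_\xi a_\xi\xi-\sum_pb_pp\Big\|_M.\tag{10}$$
If the minimum is at most $3\Delta/4$, return $(\sum_pb_pp,\,0,\,q_0)$.

4. *Cut.* Consider the following inequalities in $u$ and $s$, for $i=1,2$:
$$\ell_f(u)+\ell_1(u)\le\Delta/4+\|G+v_1\|_*,\tag{11}$$
$$\ell_f(u)\le\Delta+\|G+w\|_*,\tag{12}$$
$$\ell_i(u)\le\Delta+\|v_i-w\|_*,\tag{13}$$
$$\langle s,p_i\rangle-g(p_i)\le\Delta+\|p_i-z\|.\tag{14}$$
If one of (11)–(13) fails at $u=z$, add it to $U$ and end the round. Otherwise, if one of the inequalities (14) fails somewhere on the core of $E(w,\Sigma)$, add it to $S$ and end the round.

5. *Averaging.* Put $e=\|G+w\|_*$ and $z'=z-M^{-1}(G+w)$. Take $p=0$ if $\langle w,z\rangle\le-2\Delta$, and $p=p_1$ otherwise. Define
$$\kappa(s)=\tfrac34\Delta-\ell_f(z')-\tfrac12e^2-g(p)-\langle s,z'-p\rangle,\qquad\beta=\eta/\kappa(w).$$
Update $\theta\leftarrow\theta+\beta\kappa$, then $x\leftarrow(Ax+\beta z')/(A+\beta)$, then $A\leftarrow A+\beta$.

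The size of the coarse problems does not depend on $n$. In coordinates where $W=I$, let $Z$ be the span of $\nabla\theta$ and the normals of $C$. Problem (5) is invariant under reflection in $Z$. By uniqueness, its solution has $c\in Z$ and a block diagonal $\Sigma$. The block on $Z^\perp$ is unconstrained and so equals the identity. The tests in Step 3 likewise involve only inner products of stored vectors. Apart from fine evaluations, $k$ rounds therefore need $O(nk^2)$ arithmetic operations, $O(k)$ products with $M^{\pm1}$, and $O(k)$ convex programs of size polynomial in $k$.

## 4 Global convergence rate analysis

Theorem 3 below shows that a cycle multiplies the gap by at most $3/4$ and uses $O(T(B,\mu))$ fine evaluations. We first state its two consequences. All implied constants in this section are absolute.

**Theorem 1 (Convex case)** *Suppose $f$ and $g$ are convex and (2) holds. Let $R=\operatorname{dist}(x_0,X_\star)$ and $\nu_j=2^{-j}L$. For every $J\ge0$, and without knowing $R$, one can compute $\bar x$ with*

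$$F(\bar x)-F_\star\le\tfrac32\nu_JR^2$$

*using $O\big(\sum_{j=0}^JT(B,\nu_j)\big)$ fine evaluations. If also $F-F_\star\ge\frac\mu2\operatorname{dist}(\cdot,X_\star)^2$, then*

$$\operatorname{dist}(\bar x,X_\star)^2\le(3\nu_J/\mu)\operatorname{dist}(x_0,X_\star)^2.$$

*Proof* We use decreasing regularization, as in [1]. Let $F_\nu=F+\frac\nu2\|\cdot-x_0\|^2$, with the added term assigned to $g$. Its minimizer $x_\nu$ satisfies $\|x_\nu-x_0\|\le R$. By (4) we have a certificate for $F_{\nu_0}$ with gap at most $8\nu_0R^2$. Eight cycles reduce a gap of $8\nu R^2$ to at most $\nu R^2$.

Let $(\bar x,\ell,q)$ be a certificate for $F_\nu$ with gap at most $\nu R^2$, and let $u$ minimize $\ell+q$. From $(\ell+q)(x_\nu)\le F_\nu(\bar x)$ we get $\|u-x_\nu\|\le\sqrt2R$, so $\|u-x_0\|^2\le6R^2$. Subtracting $\frac\nu4\|\cdot-x_0\|^2$ from $q$ gives a certificate for $F_{\nu/2}$ and lowers $\min(\ell+q)$ by $\frac\nu2\|u-x_0\|^2$. The new gap is at most $4\nu R^2=8(\nu/2)R^2$.

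Thus eight cycles for each $j$ suffice. At the end,

$$F(\bar x)\le\min F_{\nu_J}+\nu_JR^2\le F_\star+\tfrac32\nu_JR^2.$$

The last assertion follows from the growth condition. □

**Theorem 2 (Strongly convex case)** *Suppose (2) holds and $f$ or $g$ is $\mu$-strongly convex. After one ISTA step and $k$ cycles, which use $O(1+kT(B,\mu))$ fine evaluations,*

$$\tfrac\mu2\|\bar x-x_\star\|^2\le F(\bar x)-F_\star\le2\big(\tfrac34\big)^k(L+L^2/\mu)\|x_0-x_\star\|^2 .$$

*Proof* Combine (3), (4) and Theorem 3. □

We now analyze one cycle in the normalization (9). The first lemma describes both outcomes of the stopping tests.

**Lemma 4** *If Step 3 returns, its output is a certificate with gap at most $3\Delta/4$. Otherwise there are vectors $u,s$ such that*

$$\|u\|^2\le\tfrac92N\Delta,\qquad\ell(u)+q(u)\le\Delta/4\quad(\ell\in\mathcal L,\ q\in\mathcal Q),\tag{15}$$

$$\|s\|_*^2\le2N\Delta,\qquad f(\xi)+g(p)+\langle s,\xi-p\rangle\ge\tfrac34\Delta\quad(\xi\in\{0,x\},\ p\in\mathcal P).\tag{16}$$

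*Proof* In test (a), the required combinations exist by the minimax theorem, and the gap is at most $\Delta-\Delta/4$. If the test fails, take a minimizer $u$. Since $0\in\mathcal L$, we have $q_0(u)\le\Delta/4$. Hence $\|u\|\le\sqrt{2N\Delta}+\sqrt{N\Delta/2}$, which proves (15).

Suppose test (b) succeeds. Put $\bar\xi=\sum a_\xi\xi$, $\bar p=\sum b_pp$ and $t=\sqrt{2N\Delta}\,\|\bar\xi-\bar p\|_M$. Convexity and $g\ge0$ give $f(\bar\xi)+t\le\Delta$. Smoothness and $f\ge0$ give $\|\nabla f(\bar\xi)\|_*^2\le2Nf(\bar\xi)$. Consequently

$$f(\bar p)\le f(\bar\xi)+t\sqrt{1-t/\Delta}+t^2/(4\Delta)\le f(\bar\xi)+t .$$

So $F(\bar p)$ is at most the value of (10), and the gap is at most $3\Delta/4$.

If test (b) fails, write the norm term in (10) as the maximum of $\langle s,\bar\xi-\bar p\rangle$ over $\|s\|_*^2\le2N\Delta$. Exchanging minimum and maximum gives (16). □

Next we show that when no cut is available, the averaging step has the form required by Lemma 3(b).

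**Lemma 5** *Whenever Step 5 is reached, $\kappa(w)\ge\Delta/3$ and $\|\nabla\kappa\|_\Sigma\le54\,\kappa(w)$. In particular $0<\beta\le1$.*

*Proof* Put $Y=-\langle w,z\rangle$ and $r_i=\|z-p_i\|$. Since $v_i=w_i+z-p_i$,

$$\ell_i(z)+\langle w_i,p_i\rangle-g(p_i)=\langle w_i,z\rangle+r_i^2.\tag{17}$$

The point $w_2$ lies in the core of $E(w,\Sigma)$. It satisfies $\langle w_2,z\rangle=-Y+\frac12\|z\|_\Sigma$, and $\|w_2-w\|_*\le\frac12$ because $\Sigma\preceq M$. Add (13) at $z$ to (14) at $w_2$, both with $i=2$. By (17),

$$-Y+\tfrac12\|z\|_\Sigma+r_2^2\le2\Delta+\tfrac12+2r_2 .$$

For $i=1$, add (13) at $z$ to (14) at the point of the core that maximizes $\langle\cdot,p_1\rangle$. This gives

$$-Y+\tfrac12\|p_1\|_\Sigma+r_1^2\le2\Delta+2r_1 .$$

Using $2r-r^2\le1$, and $\Sigma\preceq M$ once more, we obtain

$$\|z\|_\Sigma\le2Y+5\Delta,\qquad\|p_1\|_\Sigma\le2Y+5\Delta,\qquad\|z'-z\|_\Sigma\le e.\tag{18}$$

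The definition of $z'$ gives

$$\kappa(w)=\tfrac34\Delta-\ell_f(z)+\tfrac12e^2+Y-g(p)+\langle w,p\rangle.\tag{19}$$

Suppose $Y\ge2\Delta$, so that $p=0$. We use (12), $g(0)\le\Delta$ and $\frac12e^2-e\ge e-2$ to get

$$\kappa(w)\ge Y-\tfrac54\Delta+e-2\ge\tfrac14Y+e\ge\Delta/3 .$$

By (18), $\|\nabla\kappa\|_\Sigma=\|z'\|_\Sigma\le e+\frac92Y\le18\,\kappa(w)$.

Suppose $Y<2\Delta$, so that $p=p_1$. We use (17), (19), (11) and $\|G+v_1\|_*\le e+r_1$ to get

$$\begin{aligned}\kappa(w)&=\tfrac34\Delta-\ell_f(z)-\ell_1(z)+\tfrac12e^2+r_1^2\\&\ge\tfrac12\Delta+\tfrac12e^2-e+r_1^2-r_1\ \ge\ \tfrac13\Delta+e .\end{aligned}$$

By (18), $\|\nabla\kappa\|_\Sigma=\|z'-p_1\|_\Sigma\le e+18\Delta\le54\,\kappa(w)$. □

**Lemma 6** *In any round, a vector $s$ satisfying (16) has $\theta(s)\le N\Delta/4$.*

*Proof* Consider an averaging step and put $\tilde x=(Ax+z')/(A+1)$. Since $A\ge N$ and $\|\tilde x-y\|_M=e/(A+1)$,

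$$(A+1)f(\tilde x)\le A\ell_f(x)+\ell_f(z')+\tfrac12e^2\le Af(x)+\ell_f(z')+\tfrac12e^2 .$$

The updated point $x^+$ is the convex combination of $x$ and $\tilde x$ with weights proportional to $(1-\beta)A$ and $\beta(A+1)$. Therefore

$$(A+\beta)f(x^+)\le Af(x)+\beta\big(\ell_f(z')+\tfrac12e^2\big).$$

With sums taken over all earlier averaging steps, it follows that

$$A=N+\sum\beta,\qquad Ax=\sum\beta z',\qquad Af(x)\le Nf(0)+\sum\beta\big(\ell_f(z')+\tfrac12e^2\big).$$

Now add the inequalities (16) with $\xi=x$, giving weight $N$ to $p=0$ and weight $\beta$ to the point $p$ of each averaging step. We obtain

$$\tfrac34\Delta A\le N\Delta+\sum\beta\big(\tfrac34\Delta-\kappa(s)\big),$$

which is the claim. □

The normals of (12)–(14) may be long, but they stay near the paths traced by the centers. The last lemma controls all vectors on a path at a cost proportional to its length.

**Lemma 7** *Let $K_0\succ0$ and $a>0$. Consider a polygonal path that starts at $0$ and has length $\Lambda$ in the norm $\|\cdot\|_{K_0}$. There is a matrix $0\prec K\preceq K_0$ such that $\|v\|_K\le2a$ for every $v$ on the path, and $\log\det(K_0K^{-1})\le2\Lambda/a$.*

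*Proof* Let $v_j$ be the point at arc length $ja$, for $0\le j\le\Lambda/a$. Define $K_j^{-1}=K_{j-1}^{-1}+v_jv_j^\top/a^2$. Then $\|v_j\|_{K_j}\le a$, and so

$$\|v_j\|_{K_{j-1}}\le\|v_{j-1}\|_{K_{j-1}}+a\le2a.$$

Each update therefore multiplies $\det K_j^{-1}$ by at most $5<e^2$. Take $K$ to be the last matrix. Every point on the path is within $K_0$-distance $a$ of some $v_j$, so its $K$-norm is at most $2a$. □

**Theorem 3 (Contraction for one cycle)** *Let $f$ be convex and satisfy (2), and let $g$ be any proper, closed, $\mu$-strongly convex function. Given a certificate with gap $\Delta_0>0$, Algorithm 1 returns a certificate with gap at most $\frac34\Delta_0$. It uses at most $C_0\,T(B,\mu)$ fine evaluations, where $C_0$ is an absolute constant.*

*Proof* In the first round $z=w=0$ and $\Phi=\Psi=0$. Suppose that $k$ rounds have been completed and that round $k+1$ does not stop. By Lemma 5, each completed round changed one coarse problem in one of the ways covered by Lemma 3. The current values therefore satisfy

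$$\Phi+\Psi\ge k\eta/2.\tag{20}$$

Also, the path through the successive centers $z$ has Euclidean length at most $1000\Phi$. The path through the successive centers $w$ has length at most $1000\Psi$ in the norm $\|\cdot\|_*$.

Apply Lemma 7 to both paths with $a=\Delta/4=2000$. We obtain $K_U\preceq M^{-1}$ and $K_S\preceq I$ such that, for the centers of all rounds up to and including the current one,

$$\|w\|_{K_U}\le\Delta/2,\qquad\|z\|_{K_S}\le\Delta/2,\tag{21}$$

and

$$\log\det K_U^{-1}\le\log\det M+\Psi,\qquad\log\det K_S^{-1}\le\Phi.\tag{22}$$

Take $u$ and $s$ from Lemma 4. We claim that $E(u,K_U)$ satisfies (11)–(13), and $E(s,K_S)$ satisfies (14), for each of these rounds.

Since $0\in\mathcal L$ and $q_0\ge0$, (15) shows that $\ell_f(u)+\ell_1(u)$, $\ell_f(u)$ and $\ell_i(u)$ are all at most $\Delta/4$. By (21), the corresponding normals satisfy

$$\|G+v_1\|_{K_U}\le\|G+v_1\|_*,\quad\|G\|_{K_U}\le\tfrac\Delta2+\|G+w\|_*,\quad\|v_i\|_{K_U}\le\tfrac\Delta2+\|v_i-w\|_* .$$

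This proves the claim for $E(u,K_U)$. Next, (16) with $\xi=0$ gives $\langle s,p_i\rangle-g(p_i)\le\Delta/4$, and (21) gives $\|p_i\|_{K_S}\le\Delta/2+\|p_i-z\|$. This proves the claim for $E(s,K_S)$.

In particular, any cut made in the current round leaves a nonempty interior. By induction, the algorithm is well defined.

We now evaluate (5) at these two feasible ellipsoids. Both trace terms are at most $n$. By (15), (16), (22) and Lemma 6,

$$\Phi\le\tfrac94N\Delta+\tfrac12\log\det M+\tfrac12\Psi,\qquad\Psi\le\tfrac54N\Delta+\tfrac12\log\det M+\tfrac12\Phi .$$

Hence $\Phi+\Psi\le7N\Delta+2\log\det M$. Together with (20), this gives

$$k\le\frac2\eta\,(7\Delta N+2\log\det M)=O(T(B,\mu)).$$

Each round uses a bounded number of fine evaluations, and Lemma 4 bounds the gap of the output. □

**Remark.** Some growth condition is necessary for a contraction, although Theorem 3 of [20] is stated without one. Take $g=0$ and a convex $f$ with Lipschitz gradient that equals $\|x\|^4$ near the origin. Estimates (34) and (35) of [20] bound the coarse correction by a multiple of $\|\nabla f(x)\|=O(\|x\|^3)$. For fixed step sizes, the ratio of successive distances to the solution then tends to one as $x\to0$. The gap in the proof is that the upper bound of their Lemma 7 is substituted into a term with a negative coefficient.

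We finish this section by showing that the cost in Theorem 3 is optimal. Let $T'(B,\mu)$ be (1) with the term $j=1$ omitted. If $\lambda_2>0$, then

$$T'(B,\mu)\le T(B,\mu)\le2T'(B,\mu)+\log(\lambda_1/\lambda_2).$$

The proof combines the bisection adversary of [18] with local smoothing, as in [11].

**Theorem 4 (Lower bound)** *Let $g=\frac\mu2\|\cdot\|^2$, and let $k$ be an integer with $1\le k\le T'(B,\mu)/400$. Consider any deterministic method that evaluates $f$ and $\nabla f$ at fewer than $k$ points. There is a convex $f\ge0$ satisfying (2) for which the certificate $(0,0,g)$ has gap at most $1$, while the output $\bar x$ has $F(\bar x)-F_\star\ge4/5$.*

*Proof* Work in an eigenbasis of $B$ and put $\delta=10^5\mu k^2$. Since $\sqrt{\delta/\mu}\le317k$, we have $\sum_{j\ge2}\log_+(\lambda_j/\delta)\ge k\log256$. We can therefore choose integers $k_j\ge0$, for $j\ge2$, with sum $k$ and with $\lambda_j\ge256^i\delta$ whenever $0\le i<k_j$. The function $f$ will depend only on $x_1$ and on the at most $k$ coordinates with $k_j>0$. We restrict attention to these coordinates.

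Put $\rho^2=1/(20k)$ and $a_i=4^{-i}/\sqrt k$. For signs $s_{j,i}$ to be chosen, define $c_{j,0}=0$, $c_{j,i+1}=c_{j,i}-s_{j,i}a_i$, and the *pieces*

$$\pi_{j,i}(x)=\frac{\rho\sqrt{\lambda_j}}{3\cdot4^i}\Big[s_{j,i}(x_j-c_{j,i}x_1)+\tfrac12a_i|x_1|\Big],\qquad0\le i<k_j.$$

Since $|c_{j,i}|\le4/(3\sqrt k)$ and $\lambda_j\le\lambda_1$, each piece is convex and $\rho$-Lipschitz in $\|\cdot\|_B$. Let $\bar\pi_{j,i}\ge0$ be its maximum over the two choices of $s_{j,i}$. The triangle inequality gives $\bar\pi_{j,i+1}\le\bar\pi_{j,i}$ everywhere.

Let $y_1,\dots,y_k$ be the query points, padded if necessary, with the output last. When $y_t$ is presented, consider the first unassigned index $i$ of each coordinate $j$ that still has one. Choose the pair with the largest $\bar\pi_{j,i}(y_t)$, and fix its sign so that $\pi_{j,i}(y_t)=\bar\pi_{j,i}(y_t)$. Call this piece $\pi_t$. Whatever signs are chosen later,

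$$\pi_t(y_t)\ge0,\qquad\pi_{t'}(y_t)\le\pi_t(y_t)\quad(t'>t).\tag{23}$$

Answer the query using $f_t$, where

$$\phi_t=\max\Big\{0,\ \max_{r\le t}\big[1-2\rho^2(r-1)+\pi_r\big]\Big\},\qquad f_t(x)=\min_y\ \phi_t(y)+\tfrac12\|x-y\|_B^2 .$$

The final function is $f=f_k$. It is convex and nonnegative, it satisfies (2), and $\phi_k-\rho^2/2\le f\le\phi_k$. In particular $f(0)\le1$.

The answers are consistent with $f$. The minimizer $y'$ defining $f_t(y_t)$ has $\|y'-y_t\|_B\le\rho$, so (23) gives $\pi_{t'}(y')\le\pi_t(y')+2\rho^2$ for $t'>t$. Thus $\phi_k(y')=\phi_t(y')$. Since $\phi_k\ge\phi_t$, the point $y'$ is also the minimizer defining $f(y_t)$. The values agree, and both gradients equal $B(y_t-y')$.

At the output, $F(y_k)\ge f(y_k)\ge1-2\rho^2k=9/10$. To bound $F_\star$, put $R^2=1/(15\mu)$ and define $x^\circ_1=R$ and $x^\circ_j=Rc_{j,k_j}$. Then $\|x^\circ\|^2\le3R^2$. Since $s_{j,i}(c_{j,k_j}-c_{j,i})\le-\frac23a_i$,

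$$\pi_{j,i}(x^\circ)\le-\frac{\rho R\sqrt{\lambda_j}}{18\sqrt k\,16^i}\le-\frac{\rho R\sqrt\delta}{18\sqrt k}=-\frac{\sqrt{1000/3}}{18}<-1 .$$

Hence $f(x^\circ)=0$ and $F_\star\le\frac32\mu R^2=1/10$. □

## 5 Hierarchies of spaces and image restoration

### 5.1 Two levels

Suppose $f$ has curvature at most $\delta\in(0,L]$ along the kernel of a restriction operator of rank $H$. The matrix $B$ of Section 3.1 gives

$$T(B,\mu)\le1+\sqrt{2\delta/\mu}+H\log(L/\delta).$$

The Lipschitz constant $L$ thus enters the number of gradients and proximal steps per contraction only through a logarithm.

### 5.2 Many levels

**Corollary 1** *Let $\alpha>0$, and suppose that one of the following holds.*

*(a) Inequality (2) holds with $\lambda_j\le Lj^{-\alpha}$.*

*(b) For some $d\ge1$, there are known spaces $\{0\}=V_{-1}\subseteq V_0\subseteq V_1\subseteq\cdots$ with $\dim V_i\le2^{di}$, and $f$ has curvature at most $L2^{-\alpha di}$ along $V_{i-1}^\perp$ for each $i\ge0$.*

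*Then, for $\mu\le L$, a cycle costs $O((L/\mu)^{1/(2+\alpha)})$ fine evaluations. For every proper closed convex $g$, and without strong convexity, $O(k)$ fine evaluations give*

$$F(\bar x)-F_\star\le\frac{L\operatorname{dist}(x_0,X_\star)^2}{k^{2+\alpha}} .$$

*The implied constants depend only on $\alpha$ and, in case (b), on $d$.*

*Proof* Put $m=(L/\mu)^{1/(2+\alpha)}$. In case (a), take $\delta=\mu m^2=Lm^{-\alpha}$ in (1). Then

$$T(B,\mu)\le m+\alpha\sum_{j\le m}\log(m/j)\le(1+\alpha)m.$$

In case (b), take the least $r\ge0$ with $2^{dr}\ge m$. Apply Lemma 1 to the spaces $V_i\cap V_{i-1}^\perp$ for $i<r$ and to $V_{r-1}^\perp$, with weights $\omega_i=2^{i-r-1}$. The eigenvalue of $B$ on block $i$ is $\delta\,2^{(1+\alpha d)(r-i)}$, where $\delta=2L2^{-\alpha dr}\le2\mu m^2$. Hence

$$T(B,\mu)\le1+\sqrt2\,m+(1+\alpha d)\sum_{i<r}2^{di}(r-i)=O(m).$$

In the proof of Theorem 1, each cycle may use its own matrix $B$. The costs then form a geometric series, which gives the last assertion. □

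The exponent $2+\alpha$ is optimal. Let $\lambda_j=Lj^{-\alpha}$ and $n>k$. Use the construction in Theorem 4 with $k_2=\dots=k_{k+1}=1$ and with $\mu$ chosen so that $\delta=\lambda_{k+1}$, but take $g=0$. Then $x^\circ$ is a minimizer, and the error of the output is at least

$$\tfrac9{10}\ge4\mu\|x^\circ\|^2=\frac{4L\|x^\circ\|^2}{10^5k^2(k+1)^\alpha}.$$

### 5.3 Image restoration

Let $\mathcal A$ be a periodic blur on a two-dimensional grid. Suppose its Fourier symbol has modulus at most $(1+|\xi|)^{-\alpha}$ at each integer frequency $\xi$. Let $f(x)=\psi(\mathcal Ax)$, where $\psi$ is convex with a $1$-Lipschitz gradient. This includes the least squares and Huber losses.

Inequality (2) holds with $B=\mathcal A^\top\mathcal A$, and products with $M^{\pm1}$ can be computed by the FFT. At most $4(1+r)^2$ frequencies satisfy $|\xi|\le r$, so $\lambda_j\le4^\alpha j^{-\alpha}$. Corollary 1 gives the error bound

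$$O\big(\operatorname{dist}(x_0,X_\star)^2\,k^{-2-\alpha}\big)$$

after $k$ fine evaluations, with a constant independent of the resolution. The regularizer may be the wavelet $\ell_1$ norm used in [20], total variation, a box constraint, or any other convex function whose proximal operator is available. The corresponding guarantees for FISTA and its multilevel versions [4,12,16] are $O(k^{-2})$.

## 6 Conclusions

Coarse spaces reduce the worst case number of gradients and proximal steps for every convex regularizer. The cost of contracting the duality gap is the quantity (1), in which the directions of large curvature contribute an additive log-determinant. For deterministic methods this is optimal up to an absolute factor and the term $\log(\lambda_1/\lambda_2)$.

The lower bound concerns a single contraction. It remains open whether information can be kept between cycles so that the log-determinant is not paid in full each time. It would also be useful to replace the inscribed ellipsoid problems by cheaper updates with moderate constants.

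## References

1. Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS, 2016.
2. A. Ang, H. De Sterck, and S. Vavasis. MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization. arXiv:2302.04077.
3. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numerische Mathematik, 48, 1986.
4. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2, 2009.
5. S. Becker, J. Fadili, and P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM Journal on Optimization, 29, 2019.
6. K. Crammer, M. Dredze, and F. Pereira. Exact convex confidence-weighted learning. NeurIPS, 2008.
7. J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. Mathematical Programming, 111, 2008.
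8. E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. Automation and Remote Control, 82, 2021.
9. C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. Journal of Computational Mathematics, 27, 2009.
10. F. Guerra and T. Valkonen. Primal-dual multigrid methods for nonsmooth optimization. arXiv:2608.04848.
11. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 31, 2015.
12. V. Hovhannisyan, P. Parpas, and S. Zafeiriou. MAGMA: Multi-level accelerated gradient mirror descent algorithm for large-scale convex composite minimization. arXiv:1509.05715.
13. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
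14. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Mathematical Programming, 149, 2015.
15. G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.
16. G. Lauga, E. Riccietti, N. Pustelnik, and P. Gonçalves. IML FISTA: A multilevel framework for inexact and inertial forward-backward. Application to image restoration. arXiv:2304.13329.
17. Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
18. A. Nemirovski and D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
19. P. Parpas. A multilevel proximal gradient algorithm for a class of composite optimization problems. SIAM Journal on Scientific Computing, 39, 2017.
20. P. Parpas, D. V. N. Luong, D. Rueckert, and B. Rustem. A multilevel proximal algorithm for large scale composite convex optimization. Preprint, March 2014.
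21. A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. Mathematical Programming, 199, 2023.
22. S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. Soviet Mathematics Doklady, 37, 1988.
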